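\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{\bf Storage Capacity of Recurrent Neural Networks
with Arbitrarily Placed Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \mbox{}\hrulefill
\begin{flushleft}
{\bf Abstract}
\end{flushleft}

In the sequential associative memory with delay elements, two neurons are joined by $L$ synapses with delays $1,2,\dots,L$. We ask where these $L$ delays should be placed. We consider sign neurons, synchronous updating and correlation learning. Recall starts from the stored sequence, and the number of neurons tends to infinity first. For equal delay strengths we prove three facts about the storage capacity $\alpha_C$. The consecutive delays are, up to a common factor, the unique worst choice for every $L$. Their capacity is asymptotically $0.1865L$, which corrects the earlier value $0.195L$. The delays $1,3,\dots,2L-1$ give exactly $L$ times the capacity $0.269$ of the network without delay elements. Finally, $\alpha_C/L$ tends to $2/\pi\simeq0.637$ if and only if the additive energy of the delay set is $o(L^3)$, as it is for the first $L$ primes. We then optimize over all sets of $L$ delays not exceeding $M$ and all positive strengths. When $L\to\infty$ and $M/L\to\infty$, the optimum is $\frac{2L}{\pi}\bigl[1-(1+o(1))(2/L+\sqrt{2L/M})\bigr]$.

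\vspace{5mm}
\noindent
{\it Key words}: sequential associative memory, delay, storage capacity, additive energy, random walk

\noindent \mbox{}\hrulefill

\section{Introduction}

A recurrent network trained by correlation learning can store either static patterns or a sequence of patterns. Its basic measure of performance is the storage capacity, the largest number of patterns per neuron that can be recalled. For a sequence in a fully connected network this is $0.269$ (Amari, 1988; D\"uring et al., 1998; Kawamura \& Okada, 2002). An extremely diluted network stores $2/\pi$ patterns per incoming synapse (Derrida et al., 1987). It is more efficient because its cross-talk noise is not fed back.

Delays allow several synapses between the same two neurons to be used. Yanai and Kim (1993) derived macrodynamical equations for such a network by the statistical neurodynamics. Miyoshi, Yanai and Okada (2004) solved them in the steady state for the delays $1,\dots,L$ with equal strengths, and obtained the capacity $0.195L$ for large $L$. Miyoshi and Okada (2004) found that the capacity per synapse approaches $2/\pi$ when almost all synapses are pruned at random. It grows further when the learned weights decide which synapses are kept. These analyses use a Gaussian approximation of the noise.

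Thus a synapse on a long unpruned delay line stores less than a synapse in a network without delay elements. Is this loss caused by having many delays, or by their being consecutive? More generally, which set of $L$ delays is best, and which is worst? All choices give fully connected networks with the same number of synapses and the same learning rule. We have not found this question in the literature. The closest results concern other models. In reservoir computing, performance depends on resonances between time scales and on the spacing of delays (Stelzer et al., 2020; Tavakoli \& Longtin, 2024). For networks without delays, Aguilera and De Martino (2026) show by a path-integral calculation that the capacity depends on the spectrum of the couplings between patterns.

In this paper, after defining the model, we obtain exact macrodynamical equations and express the noise through the meetings of two random walks. This gives control of the whole recall process, without assuming that it reaches a steady state. For equal strengths, the capacity per synapse behaves as follows.
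\begin{center}
\begin{tabular}{lll}
\hline
delays & $\alpha_C/L$ & \\
\hline
$1,2,3,4,\dots,L$ & $\to0.1865$ & worst for every $L$\\
$1,3,5,7,\dots,2L-1$ & $=0.269$ & independent of $L$\\
$2,3,5,7,11,\dots$ (primes) & $\to2/\pi$ & best in the limit\\
\hline
\end{tabular}
\end{center}
The decimals are numerical values of explicit one-variable maxima. Hence, for large $L$, moving the delays multiplies the capacity by about $3.4$. For equal strengths we characterize the delay sets that reach $2/\pi$. Such sets need a longer delay line. Allowing all positive strengths, we determine the sharp asymptotic relation between the length of a long line and the best capacity on it.

\section{Model of network with a set of delays}

Let $D$ be a set of $L$ positive integers, and let $c_d>0$ $(d\in D)$ be strengths normalized by $\sum_dc_d=1$. {\it Equal strengths} means $c_d=1/L$. The $N$ neurons are updated simultaneously by
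\begin{equation}
x_i^t=\sgn(h_i^t),\qquad h_i^t=\sum_{d\in D}\sum_{j=1}^NJ_{ij}^dx_j^{t-d},
\end{equation}
with $\sgn(0)=1$. The network stores $\nu=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$, indexed modulo $\nu$, whose components are independent and equal to $\pm1$ with probability $1/2$. The number $\alpha>0$ is the loading rate. Correlation learning gives
\begin{equation}
J_{ij}^d=\frac{c_d}{N}\sum_\mu\xi_i^{\mu+d}\xi_j^\mu .
\end{equation}
There are $LN^2$ synapses for every $D$. The network of Miyoshi et al.\ (2004) is the case $D=\{1,\dots,L\}$, their delay index being $l=d-1$.

We use their optimum initial condition, $x^t=\xi^t$ for $-\max D<t\le0$. The overlap is
\[
m_t=\lim_{N\to\infty}\frac1N\,\xi^t\cdot x^t ,
\]
where $D$, $c$, $\alpha$ and $t$ are fixed. We say that the sequence is {\it recalled} if $\liminf_{t\to\infty}m_t>0$. The storage capacity $\alpha_C(D,c)$ is the supremum of the loading rates at which it is recalled. For equal strengths we write $\alpha_C(D)$. Each lower bound below gives recall at all smaller loading rates, and each upper bound gives $m_t\to0$ at all larger ones.

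Three functions of a signal-to-noise ratio $r>0$ are used throughout:
\begin{equation}
\phi(r)=\mathrm{erf}\Bigl(\frac r{\sqrt2}\Bigr),\qquad
u(r)=\frac{r\phi'(r)}{\phi(r)},\qquad
g(r)=\frac{\phi(r)^2}{r^2}.
\end{equation}
Since $1/u(r)=\int_0^1e^{r^2(1-x^2)/2}dx$, the function $u$ decreases strictly from $1$ to $0$. Since $\phi$ is strictly concave, $g$ decreases strictly from $2/\pi$ to $0$. Both $u$ and $\frac\pi2g$ equal $1-r^2/3+O(r^4)$, so
\begin{equation}
\tfrac\pi2g=u+O\bigl((1-u)^2\bigr)\qquad(r\to0).
\label{eq:small}
\end{equation}

\section{Dynamical behaviors of the overlap by a pair of random walks and discussion}

Let $\epsilon_t$ $(t\in\mathbb Z)$ be independent standard Gaussian variables. Put $m_t=1$ and $U_t=0$ for $t\le0$, and define
\begin{equation}
X_t=\sqrt\alpha\,\epsilon_t+U_tz_t,\quad
z_t=\sum_dc_dX_{t-d},\quad
\sigma_t^2=\E z_t^2,\quad
s_t=\sum_dc_dm_{t-d},
\label{eq:X}
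\end{equation}
\begin{equation}
r_t=\frac{s_t}{\sigma_t},\qquad m_t=\phi(r_t),\qquad
U_t=\frac{\phi'(r_t)}{\sigma_t}\qquad(t\ge1).
\label{eq:m}
\end{equation}
Here $s_t$ is the signal and $z_t$ is the cross-talk noise.

\begin{proposition}\label{prop}
For every $t\ge1$, $\xi^t\cdot x^t/N$ converges in probability to the number $m_t$ given by eqns (\ref{eq:X}) and (\ref{eq:m}).
\end{proposition}

The proof is in Appendix A. All coefficients in eqn (\ref{eq:X}) are nonnegative. Therefore $\sigma_t^2\ge\alpha\sum_dc_d^2\ge\alpha/L$ and $0<r_t\le\sqrt{L/\alpha}$.

These equations differ from the Yanai--Kim equations in one term. For $a<b$, that theory replaces $\sqrt\alpha\,\E[\epsilon_aX_b]$ by $\alpha c_{b-a}U_b$. This keeps the direct influence of time $a$ on time $b$, but omits the influence passing through intermediate times. The omission accounts for the difference between $0.195$ and $0.1865$.

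Now consider two walkers on $\mathbb Z$. After $n$ steps they are at $a_n\le b_n$, and in the next step the walker at $b_n$ jumps down by some $d\in D$. The gap $G_n=b_n-a_n$ obeys
\[
G_{n+1}=|G_n-d| ,
\]
which is the classical reflected random walk (Feller, 1971). In the {\it free} walk, written $\Prob^0$ and $\E^0$, the jump $d$ has probability $c_d$. In the {\it tilted} walk, written $\Prob^*$ and $\E^*$, a jump from $b$ to $b-d$ has probability
\[
P(b,b-d)=c_dm_{b-d}/s_b .
\]
Put $u_b=U_bs_b/m_b$. This is $u(r_b)$ for $b\ge1$ and $0$ for $b\le0$.

By eqn (\ref{eq:X}), the covariance $v_{a,b}=\E X_aX_b$ satisfies
\[
v_{a,b}=\alpha\delta_{a,b}+U_b\sum_dc_dv_{a,b-d}\qquad(a\le b).
\]
The ratio $v_{a,b}/(m_am_b)$ satisfies the same recursion with $\alpha/m_a^2$, $u_b$ and $P(b,b-d)$ in place of $\alpha$, $U_b$ and $c_d$. Start both walkers at $t\ge1$. Each jumps once in the first two steps, so $\sigma_t^2=\E^0v_{a_2,b_2}$ and $r_t^{-2}=\E^*[v_{a_2,b_2}/(m_{a_2}m_{b_2})]$. Iterating the recursions, we obtain the finite sums
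\begin{align}
\sigma_t^2&=\alpha\sum_{n\ge2}\E^0\bigl[U_{b_2}\cdots U_{b_{n-1}};\,G_n=0\bigr],
\label{eq:free}\\
r_t^{-2}&=\alpha\sum_{n\ge2}\E^*\bigl[u_{b_2}\cdots u_{b_{n-1}}m_{a_n}^{-2};\,G_n=0\bigr].
\label{eq:tilt}
\end{align}

Either walk can be built from two independent trajectories $B_0>B_1>\cdots$ and $B_0'>B_1'>\cdots$, with ties broken in favor of the first. A walker cannot leave a site while the other is above it, so the two meet at every common site. Hence $\{G_n=0\}$ is the disjoint union of the events $\{B_i=B'_{n-i}\}$. For the tilted walk from $(t,t)$ and $0<u<1$, this gives
\begin{equation}
\sum_{n\ge2}u^{n-2}\,\Prob^*(G_n=0)=\Bigl\|\sum_{i\ge1}u^{i-1}P^i(t,\cdot)\Bigr\|_{\ell^2}^2 .
\label{eq:l2}
\end{equation}
For the free walk, put $p_n(k)=\Prob^0(G_n=0\mid G_0=k)$ and $p_n=p_n(0)$. With $C(\theta)=\sum_dc_de^{2\pi\mathrm id\theta}$, it gives
\begin{equation}
p_n(k)=\sum_{i=0}^n\int_0^1C^i\,\overline C^{\,n-i}e^{-2\pi\mathrm ik\theta}d\theta
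\le(n+1)\|C\|_n^n .
\label{eq:fourier}
\end{equation}
The $i$th term is the probability that $d_1+\dots+d_i-d_{i+1}-\dots-d_n=k$. Thus every additive relation among the delays is a route along which noise reinforces itself.

We derive one necessary and two sufficient conditions for recall. For a given number $m$ and the tilted walk from $(t,t)$, write
\[
w_n=m^2\,\E^*\bigl[m_{a_n}^{-2};\,G_n=0\bigr].
\]

\begin{lemma}\label{lem:nec}
Suppose $m_t\not\to0$, and let $\rho=\limsup r_t\in(0,\infty)$. Then $\alpha\le g(\rho)/Q(u(\rho))$ in each of the following cases.
\begin{enumerate}
\item[(a)] The strengths are equal, $D=\{q,2q,\dots,Lq\}$, and $Q(u)=\frac1{(1-u)(L+u)}$.
\item[(b)] The strengths are equal, $D=\{1,3,\dots,2L-1\}$, and $Q(u)=\frac1{L(1-u^2)}$.
\item[(c)] The strengths are any positive numbers, $\max D\le M$, and
\[
Q(u)=\frac1L+\frac{2u^2}{L(L+1)}+\frac{u^{10}}{2M(1-u)} .
\]
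\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho'>\rho$ and $n_0\ge2$, and put $m=\phi(\rho')$, $u=u(\rho')$. For large $t$, every site $b$ reachable in $n_0$ steps has $m_b\le m$, $s_b\le m$ and $u_b\ge u$. By eqn (\ref{eq:tilt}),
\[
r_t^{-2}\ge\frac{\alpha}{m^2}A,\qquad A=\sum_{n=2}^{n_0}u^{n-2}w_n .
\]
It suffices to prove $A\ge Q(u)-u^{n_0-1}/(1-u)$. Indeed, we may then take the lower limit in $t$, let $n_0\to\infty$, and let $\rho'\downarrow\rho$.

For $n\le n_0$ we have $w_n\ge\Prob^*(G_n=0)$. For equal strengths we also have
\begin{equation}
w_n\ge\frac1L\,\Prob^*(G_{n-1}\in D).
\label{eq:hit}
\end{equation}
This is because from a state $(a,b)$ with $b-a\in D$ the walkers meet in one step with probability $m_a/(Ls_b)$, and $m^2/(m_as_b)\ge1$.

In case (a) the gap always lies in $D\cup\{0\}$. Hence $Lw_n+w_{n-1}\ge1$ for $2\le n\le n_0$, with $w_1=0$. Multiplying by $u^{n-2}$ and summing gives $(L+u)A\ge(1-u^{n_0-1})/(1-u)$.

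In case (b) the gap after an odd number of steps is odd and at most $2L-1$, so it lies in $D$. By eqn (\ref{eq:hit}), $w_n\ge1/L$ for even $n\le n_0$, as required.

In case (c) it is enough to bound eqn (\ref{eq:l2}) below by $Q(u)$. All terms there are nonnegative, so it is at least
\[
\|P(t,\cdot)\|^2+u^2\|P^2(t,\cdot)\|^2+\|f\|^2,\qquad f=\sum_{i\ge3}u^{i-1}P^i(t,\cdot).
\]
The probability vectors $P(t,\cdot)$ and $P^2(t,\cdot)$ are supported on at most $L$ and $L(L+1)/2$ sites. This gives the first two terms of $Q$. Since no jump exceeds $M$,
\[
\sum_{k\ge1}u^{k/M}f(t-k)\ge\sum_{i\ge3}u^{2i-1}\ge\frac{u^5}{2(1-u)} .
\]
Also $\sum_{k\ge1}u^{2k/M}\le M/(2\log(1/u))\le M/(2(1-u))$. The Cauchy--Schwarz inequality now gives the third term.
\end{proof}

\begin{lemma}\label{lem:high}
Let $R(u)=\sum_{n\ge2}u^{n-2}p_n$. If $\rho\ge1$ and $\alpha\le g(\rho)/R(u(\rho))$, then $r_t\ge\rho$ for all $t\ge1$.
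\end{lemma}

\begin{proof}
Suppose that $m_b\ge\phi(\rho)$ and $U_b\le u(\rho)$ for all $b<t$, as is true for $t=1$. Then $s_t\ge\phi(\rho)$, and eqn (\ref{eq:free}) gives $\sigma_t^2\le\alpha R(u(\rho))\le g(\rho)$. Thus $r_t\ge\rho$. Since $r\phi'(r)$ decreases on $[1,\infty)$, we also have $U_t=r_t\phi'(r_t)/s_t\le u(\rho)$.
\end{proof}

Near the loading rate $2L/\pi$ the signal-to-noise ratio is small, and this monotonicity is lost. There we use the tilted walk.

\begin{lemma}\label{lem:low}
For each integer $j\ge2$ there is a constant $K_j$ with the following property. For any $D$ with equal strengths, put
\[
\gamma=L\sum_{n=3}^{j+1}p_n,\qquad\beta=L\max_kp_j(k),\qquad\Delta=\gamma+2\sqrt\beta .
\]
Then the sequence is recalled whenever $\alpha\le\frac{2L}\pi(1-\Delta-K_j\Delta^2)$.
\end{lemma}

\begin{proof}
By enlarging $K_j$ we may assume that $\Delta$ is small in terms of $j$. Put $y=\gamma+\sqrt\beta$ and $\Lambda=(1+y+jy^2)^{1/2}$. For small $y$ we have $\Lambda^j\le1+jy$, and therefore $1+\Lambda^jy\le\Lambda^2$. Define $\rho_0$ by $u(\rho_0)=1-\sqrt\beta$. By eqn (\ref{eq:small}),
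\[
Lg(\rho_0)/\Lambda^2=\tfrac{2L}\pi\bigl(1-\Delta+O_j(\Delta^2)\bigr).
\]
So it suffices to prove recall at $\alpha=Lg(\rho)/\Lambda^2$ for each $\rho\ge\rho_0$.

Put $m=\phi(\rho)$, and suppose that $r_b\ge\rho$ for $1\le b<t$. Then $m_b\ge m$, $u_b\le1-\sqrt\beta$ and $m_b/s_b\le\Lambda$ for all $b<t$. The last inequality is trivial for $b\le0$. For $b\ge1$ it follows from $m_b/s_b=\sqrt{g(r_b)}/\sigma_b$ and $\sigma_b^2\ge\alpha/L$. Hence a step from $(a,b)$ with $b<t$ satisfies
\[
\frac{P(b,b-d)}{m_am_{b-d}}\le\Lambda\,\frac{c_d}{m_am_b}.
\]
Multiplying along a path, we find that the walk started from such a state obeys
\begin{equation}
\E^*\bigl[m_{a_n}^{-2};\,G_n=0\bigr]\le\frac{\Lambda^np_n(b-a)}{m_am_b}.
\label{eq:compare}
\end{equation}

Now start from $(t,t)$. Apply eqn (\ref{eq:compare}) after the first two steps, which have probability $c_dc_{d'}m_{t-d}m_{t-d'}/s_t^2$. Since $s_t\ge m$, we get $w_n\le\Lambda^{n-2}p_n$. For $n\ge j+2$, apply it instead after $n-j$ steps to get $w_n\le\Lambda^j\beta/L$. Since $p_2=1/L$, eqn (\ref{eq:tilt}) yields
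\[
r_t^{-2}\le\frac{\alpha}{Lm^2}\Bigl(1+\Lambda^j\gamma+\Lambda^j\frac{\beta}{\sqrt\beta}\Bigr)
\le\frac{\alpha\Lambda^2}{Lm^2}=\rho^{-2}.
\]
By induction, $r_t\ge\rho$ for all $t\ge1$.
\end{proof}

\section{Storage capacity analysis by additive structure of the delays and discussion}

We first determine the worst placement.

\begin{theorem}\label{thm:worst}
Let the strengths be equal. For every set $D$ of $L$ delays,
\begin{equation}
\alpha_C(D)\ge\alpha_C(\{1,\dots,L\})=\max_{r>0}\,g(r)\bigl(1-u(r)\bigr)\bigl(L+u(r)\bigr),
\label{eq:serial}
\end{equation}
with equality if and only if $D=\{q,2q,\dots,Lq\}$ for some $q$. Moreover,
\begin{equation}
\alpha_C(\{1,3,\dots,2L-1\})=L\max_{r>0}\,g(r)\bigl(1-u(r)^2\bigr)=L\,\alpha_C(\{1\}).
\label{eq:odd}
\end{equation}
\end{theorem}

\begin{proof}
The function maximized in eqn (\ref{eq:serial}) is the product of $L\phi+r\phi'$ and
\[
\frac{\phi(r)-r\phi'(r)}{r^2}=\int_0^1x\cdot rx\,\phi'(rx)\,dx .
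\]
Both factors increase on $(0,1]$, because $r\phi'(r)$ does. The product tends to $0$ as $r\to\infty$, so its maximum is attained at some $\rho\ge1$. The case $L=1$ shows the same for eqn (\ref{eq:odd}).

For any $D$ we have $p_1=0$ and
\begin{equation}
Lp_n=\Prob^0(G_{n-1}\in D)\le1-p_{n-1}\qquad(n\ge2).
\label{eq:key}
\end{equation}
Multiplying by $u^{n-2}$ and summing gives $(L+u)R(u)\le1/(1-u)$. By Lemma \ref{lem:high}, $\alpha_C(D)$ is at least the maximum in eqn (\ref{eq:serial}). By Lemma \ref{lem:nec}(a), equality holds for $D=\{q,\dots,Lq\}$.

If some positive difference of two delays is not in $D$, then eqn (\ref{eq:key}) is strict for $n=3$, and Lemma \ref{lem:high} gives a strictly larger capacity. Otherwise write $D=\{d_1<\dots<d_L\}$. The numbers $d_2-d_1<\dots<d_L-d_1$ are $L-1$ elements of $D$ smaller than $d_L$. Hence $d_{i+1}-d_1=d_i$, that is, $d_i=id_1$.

For the odd delays, the gap lies in $D$ exactly after an odd number of steps. Thus $R(u)=1/(L(1-u^2))$, and Lemmas \ref{lem:high} and \ref{lem:nec}(b) give eqn (\ref{eq:odd}).
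\end{proof}

Numerically, $\max g(1-u)\simeq0.1865$ and $\max g(1-u^2)\simeq0.269$. So the consecutive delays have $\alpha_C/L\to0.1865$. The loss per synapse disappears completely when the odd delays are used.

The odd delays have no relation $d_1+d_2=d_3$, but they still have many relations with four terms. These are counted by the additive energy (Tao \& Vu, 2006),
\[
\mathcal E(D)=\#\{(d_1,d_2,d_3,d_4)\in D^4:\ d_1+d_2=d_3+d_4\}\le L^3 .
\]
This one quantity decides whether the feedback of noise is negligible.

\begin{theorem}\label{thm:energy}
There is an absolute constant $K$ such that, for equal strengths and every set $D$ of $L$ delays,
\[
1-K\sqrt\varepsilon\ \le\ \frac{\pi\,\alpha_C(D)}{2L}\ \le\ \frac1{1+\varepsilon/4},
\qquad\varepsilon=\frac{\mathcal E(D)}{L^3}.
\]
In particular, along any sequence of delay sets, $\alpha_C(D)/L\to2/\pi$ if and only if $\mathcal E(D)/L^3\to0$.
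\end{theorem}

\begin{proof}
We have $\|C\|_2^2=1/L$ and $\|C\|_5^5\le\|C\|_4^4=\varepsilon/L$. The Cauchy--Schwarz inequality gives $\|C\|_3^3\le\sqrt\varepsilon/L$. By eqn (\ref{eq:fourier}), Lemma \ref{lem:low} with $j=4$ has $\Delta=O(\sqrt\varepsilon)$. This is the lower bound.

For the upper bound, suppose $m_t\not\to0$ and let $\rho=\limsup r_t$. Lemma \ref{lem:nec}(c) gives $\alpha/L\le2/\pi$. Since $U_b\sigma_b\le\sqrt{2/\pi}$, the triangle inequality in eqn (\ref{eq:X}) gives
\[
\sigma_t\le\sqrt{\alpha/L}+\sqrt{2/\pi}\le2\sqrt{2/\pi}.
\]
Thus $\liminf U_t\ge\frac12e^{-\rho^2/2}$. Keep the terms $n=2,4$ of eqn (\ref{eq:free}), and use $p_4\ge\varepsilon/L$ and $\limsup s_t\le\phi(\rho)$. We obtain
\[
\frac\alpha L\Bigl(1+\frac\varepsilon4e^{-\rho^2}\Bigr)\le\liminf\sigma_t^2\le g(\rho).
\]
A centered square has no more Gaussian measure than the centered disc of equal area. This gives the classical inequality $\phi(\rho)^2\le1-e^{-x}$ with $x=2\rho^2/\pi$. Since $x/(1-e^{-x})\ge1+x/2$,
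\[
\frac{2L}{\pi\alpha}\ge\Bigl(1+\frac{\rho^2}\pi\Bigr)\Bigl(1+\frac\varepsilon4e^{-\rho^2}\Bigr)
\ge1+\frac{\rho^2}\pi+\frac\varepsilon4(1-\rho^2)\ge1+\frac\varepsilon4 .\qedhere
\]
\end{proof}

If no integer has more than $k$ representations as $d_1+d_2$, then $\varepsilon\le k/L$. A Golomb ruler has $k\le2$, and the first $L$ squares have $k=L^{o(1)}$ by the divisor bound. An integer below $x$ has $O(x\log\log x/\log^2x)$ representations as a sum of two primes (Halberstam \& Richert, 1974). So the first $L$ primes have $\varepsilon=O(\log\log L/\log L)$. All three families reach $2/\pi$.

These sets are sparse, so they need more delay elements than consecutive delays do. We now determine this cost. Let $\alpha^*(L,M)$ be the supremum of $\alpha_C(D,c)$ over all $D\subset\{1,\dots,M\}$ with $|D|=L$ and all positive strengths.

\begin{theorem}\label{thm:best}
We have $\alpha^*(L,M)<2L/\pi$ for all $M\ge L\ge1$. If $L\to\infty$ and $M/L\to\infty$, then
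\begin{equation}
\alpha^*(L,M)=\frac{2L}\pi\left[1-(1+o(1))\left(\frac2L+\sqrt{\frac{2L}M}\right)\right],
\label{eq:best}
\end{equation}
and the same formula holds when only equal strengths are allowed. If $M/L$ stays bounded, then $\alpha^*(L,M)/L$ stays bounded away from $2/\pi$.
\end{theorem}

\begin{proof}
Put $\delta=L/M$ and fix $\eta\in(0,1/2)$.

{\it Upper bound.} By eqn (\ref{eq:small}) there is $\rho_1>0$ such that $u^{10}\ge1-\eta$ and $2/(\pi g)\ge1+(1-\eta)(1-u)$ on $(0,\rho_1]$. Suppose $m_t\not\to0$, and apply Lemma \ref{lem:nec}(c). If $\rho>\rho_1$, then $2L/(\pi\alpha)\ge2/(\pi g(\rho_1))$, a constant larger than $1$. If $\rho\le\rho_1$, then with $u=u(\rho)$,
\begin{align*}
\frac{2L}{\pi\alpha}
&\ge1+(1-\eta)\Bigl(\frac2{L+1}+(1-u)+\frac\delta{2(1-u)}\Bigr)\\
&\ge1+(1-\eta)\Bigl(\frac2{L+1}+\sqrt{2\delta}\Bigr).
\end{align*}
This proves the first and last assertions and, as $\eta$ is arbitrary, the upper bound in eqn (\ref{eq:best}).

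{\it Lower bound.} We place the delays at random near the far end of the line. Let $I$ consist of the $\ell=\lceil\eta M\rceil$ largest integers in $\{1,\dots,M\}$. They all exceed $M/2$, and eventually $\ell\ge L$. Let $C_I$ and $p^I_j(k)$ be the quantities in eqn (\ref{eq:fourier}) for the delay set $I$ with equal strengths. By dominated convergence,
\[
\ell\,\|C_I\|_j^j\to\int_{\mathbb R}\Bigl|\frac{\sin\pi x}{\pi x}\Bigr|^jdx\qquad(\ell\to\infty).
\]
Fix $j\ge8$ so large that this integral is less than $\eta^2/2$. The constants below may depend on $\eta$ and $j$.

Let $\lambda$ be the law of the sum of $j$ independent uniform elements of $I$. It is log-concave, hence unimodal, and $\max\lambda\le\|C_I\|_j^j\le\eta/(2M)$ for large $M$. Put $q=\min I+\max I\ge(2-\eta)M$. The map $d\mapsto q-d$ preserves $I$, so
\begin{equation}
p_j^I(k)=\sum_{i=0}^j\lambda(k+iq)\le\frac1q+2\max\lambda\le\frac{1+3\eta}{2M}.
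\label{eq:pI}
\end{equation}
For the first inequality, set aside the term nearest to the mode on each side. Every other term is at most the average of $\lambda$ over the next $q$ integers towards the mode, and these blocks are disjoint.

Choose $D$ uniformly among the $L$-element subsets of $I$, with equal strengths. Hoeffding's (1963) inequality for sampling without replacement, applied at each $\theta$, shows that $\|C-C_I\|_j^j$ has mean $O(L^{-j/2})$. Next consider the solutions of $d_1+d_2=d_3+d_4$ in $I$ with $\{d_1,d_2\}\ne\{d_3,d_4\}$. At most $\ell^3$ have four distinct entries, and the remaining at most $2\ell^2$ have three. The mean number lying in $D$ is therefore $O(L^4/\ell)$. By Markov's inequality, some $D$ satisfies both
\[
\|C-C_I\|_j=O(L^{-1/2}),\qquad\mathcal E(D)\le2L^2+O(L^4/M).
\]

We apply Lemma \ref{lem:low} to this $D$. A sum of two delays exceeds $M$, so $p_3=0$ and $p_4=\mathcal E(D)/L^4$. For $5\le n\le j+1$, eqn (\ref{eq:fourier}) and $\|C_I\|_5^5\le1/\ell$ give $p_n=O(\|C\|_5^5)=O(1/M+L^{-5/2})$. Thus
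\[
\gamma\le2/L+O(\delta+L^{-3/2}).
\]
In eqn (\ref{eq:fourier}), replace $C$ by $C_I$ one factor at a time. The inequalities of H\"older and Young give, uniformly in $k$,
\begin{align*}
|p_j(k)-p_j^I(k)|
&\le j(j+1)\|C-C_I\|_j\bigl(\|C_I\|_j+\|C-C_I\|_j\bigr)^{j-1}\\
&=O\bigl(L^{-1/2}M^{-(j-1)/j}+L^{-j/2}\bigr)\le\frac\eta{2M}+O(L^{-j/2}).
\end{align*}
With eqn (\ref{eq:pI}), this gives $\beta\le(1+4\eta)\delta/2+O(L^{-3})$. Hence
\[
\Delta\le(1+2\eta+o(1))\bigl(2/L+\sqrt{2\delta}\bigr).
\]
Since $\eta$ is arbitrary, Lemma \ref{lem:low} completes the proof.
\end{proof}

The two corrections in eqn (\ref{eq:best}) have different origins. The term $2/L$ comes from the relation $d+d'=d'+d$, which no placement can remove. The term $\sqrt{2L/M}$ arises because two walkers with jumps at most $M$ keep meeting, at best about once in $2M$ steps. The two terms balance when $M$ is of order $L^3$. When $L\to\infty$ and $M/L^3\to\infty$, the optimum is $\frac2\pi(L-2)+o(1)$.

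\section{Conclusions}

We analyzed how the storage capacity of a sequential associative memory depends on the positions of its $L$ delays, under the optimum initial condition and in the limit of many neurons. For equal strengths, consecutive delays and their dilations are the worst, and the odd delays give exactly $L$ times the capacity without delay elements. The sets of additive energy $o(L^3)$ are exactly those that reach the efficiency $2/\pi$ of an extremely diluted network, and they do so with full connectivity. No choice of positive strengths exceeds this efficiency, and eqn (\ref{eq:best}) gives the sharp rate at which it can be approached. Our upper bounds use the positivity of the strengths. Whether strengths of both signs can exceed $2/\pi$ remains open.

\section*{Appendix A. Derivation of the macrodynamical equations}

We prove Proposition \ref{prop} by comparison with a polynomial iteration, a device used by Bayati et al.\ (2015). We need the following case of Theorem 2.9 of Lovig et al.\ (2025).

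Let $\mathbf W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and uniform on $\{\pm n^{-1/2}\}$. For a fixed number of steps, iterate
\[
\mathbf u_k=F_k(\mathbf z_1,\dots,\mathbf z_{k-1}),\qquad
\mathbf z_k=\mathbf W\mathbf u_k-\sum_{l<k}b_{kl}\mathbf u_l ,
\]
where the $F_k$ are deterministic $\mathbb R^n$-valued polynomials. Let $\mathbf Z=(\mathbf Z_1,\mathbf Z_2,\dots)$ have independent $N(0,\Sigma)$ rows, where recursively
\[
\Sigma_{kl}=\tfrac1n\E[F_k(\mathbf Z)\cdot F_l(\mathbf Z)],\qquad
b_{kl}=\tfrac1n\E[\mathrm{div}_{\mathbf z_l}F_k(\mathbf Z)].
\]
Assume that the least eigenvalue of $\Sigma$ is bounded away from zero. Assume also that the $F_k$ and two test polynomials $\psi_1,\psi_2$ have bounded degree, and that their coefficient tensors have the bounded composition property. This means that each fixed connected contraction of these tensors, with every index occurring an even number of times, is $O(n)$. Then, almost surely,
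\begin{equation}
\tfrac1n\psi_1(\mathbf z)\cdot\psi_2(\mathbf z)-\tfrac1n\E[\psi_1(\mathbf Z)\cdot\psi_2(\mathbf Z)]\to0 .
\label{eq:se}
\end{equation}
Our polynomials will have bounded coefficients, and each output coordinate will depend only on coordinates within a bounded distance in a graph of degree at most two. The property then holds, since fixing one index of a connected contraction leaves boundedly many nonzero terms.

\medskip
{\it Polynomial iteration.} Fix $T\ge1$ and a small $\eta>0$, and let $\mathcal T=\{1-\max D,\dots,T\}$. Define $\tilde X_t,\tilde z_t,\tilde\sigma_t,\tilde s_t$ by eqn (\ref{eq:X}) with $\sqrt{\alpha\kappa_t},\tilde U_t,\tilde m_t$ in place of $\sqrt\alpha,U_t,m_t$. Here $\kappa_t=\tilde m_t=1$ and $\tilde U_t=0$ for $t\le0$. For $t\ge1$, let $\zeta_t=\tilde s_t+\tilde\sigma_tZ$ with $Z$ standard Gaussian, and choose an odd polynomial $f_t$ with
\[
\E\bigl(f_t(\zeta_t)-\sgn\,\zeta_t\bigr)^2\le\eta^2 .
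\]
This is possible because polynomials are dense in $L^2$ of the symmetrized law of $\zeta_t$. Put
\[
\tilde m_t=\E f_t(\zeta_t),\qquad\kappa_t=\E f_t(\zeta_t)^2,\qquad
\tilde U_t=\E f_t'(\zeta_t)=\E[Zf_t(\zeta_t)]/\tilde\sigma_t .
\]
By induction on $t$, $(\tilde s_t,\tilde\sigma_t,\tilde m_t,\tilde U_t,\kappa_t)\to(s_t,\sigma_t,m_t,U_t,1)$ as $\eta\to0$.

Let $\Xi$ be the $N\times\nu$ matrix with columns $\xi^\mu/\sqrt N$, and let $S$ be the cyclic shift $Se_\mu=e_{\mu+1}$. Then $J^d=c_d\,\Xi S^d\Xi^{\top}$, and $\|\Xi\|_{\rm op}$ is almost surely bounded by a constant for large $N$. Form $W$ from $\Xi$ by replacing the columns in $\mathcal T$ with independent copies. We condition on the patterns $\xi^\mu$, $\mu\in\mathcal T$, which satisfy $\xi^\mu\cdot\xi^{\mu'}/N\to\delta_{\mu,\mu'}$. For $t\in\mathcal T$ put $q^t=W^\top\tilde x^t$, where $\tilde x^t=\xi^t$ for $t\le0$ and
\[
y^t=\sum_dc_dS^dq^{t-d},\qquad\tilde h^t=\tilde s_t\xi^t+Wy^t,\qquad
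\tilde x^t=f_t(\tilde h^t)\qquad(t\ge1).
\]

\medskip
{\it Gaussian limit.} Take $n=N+\nu$, and let $\sqrt{N/n}\,W$ be the off-diagonal block of $\mathbf W$. As the vectors $\mathbf u_k$, take $\sqrt{n/N}(\tilde x^t,0)$ and $\sqrt{n/N}(0,y^t)$ in the order in which they are computed. Multiplication by $\mathbf W$ produces $q^t$ in the lower block and $Wy^t$ in the upper block, respectively. The other blocks are not used. We identify the corrections and $\Sigma$ by induction on $t$.

The vector $\tilde x^t$ is a coordinatewise function of $Wy^t$. Its corrected iterate is therefore $\bar q^t=q^t-(\tilde U_t+o(1))y^t$, with a deterministic coefficient, and $\bar q^t=q^t$ for $t\le0$. Write $\tilde z_t=\sum_{a<t}H_{ta}\sqrt{\alpha\kappa_a}\,\epsilon_a$. The recursion for $y^t$ then gives
\[
y^t=\sum_{a<t}\bigl(H_{ta}+o(1)\bigr)S^{t-a}\bar q^a .
\]
Since $\mathrm{tr}\,S^k=0$ for $0<|k|<\nu$, the divergences of $y^t$ vanish, and $Wy^t$ needs no correction. With Gaussian arguments, the induction hypothesis and the same trace identity give
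\[
\tfrac1N\E\,y^t\cdot y^{t'}\to\tilde\sigma_t^2\delta_{t,t'},\qquad
\tfrac1N\E\,\tilde x^t\cdot\tilde x^{t'}\to\kappa_t\delta_{t,t'} .
\]
For $t\ne t'$ the second limit holds because the expression is $\tilde m_t\tilde m_{t'}\,\xi^t\cdot\xi^{t'}/N+o(1)$. Vectors of the two types have disjoint supports. Hence $\Sigma$ tends to a positive diagonal matrix. The polynomials are local in the graph formed by $N$ isolated vertices and a cycle of length $\nu$.

Therefore eqn (\ref{eq:se}) applies. Almost surely, all empirical moments of $(\xi_i^t\tilde h_i^t)_{i\le N}$ tend to those of $\zeta_t$. This implies weak convergence and the uniform integrability of polynomials. Moreover,
\begin{equation}
\tfrac1N\xi^\mu\cdot\tilde x^t\to\tilde m_t\delta_{\mu,t}\quad(\mu\in\mathcal T),\qquad
\sum_\mu(q_\mu^t)^4=O(N).
\label{eq:out}
\end{equation}

\medskip
{\it Comparison with the network.} By eqn (\ref{eq:out}), each coordinate of $q^t$ and $y^t$ is $o(\sqrt N)$. The matrices $\Xi$ and $W$ differ only in $|\mathcal T|$ columns of unit length. So, with errors in Euclidean norm,
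\[
\Xi^\top\tilde x^a=q^a+\sqrt N\tilde m_ae_a+o(\sqrt N),
\]
\[
\sum_dJ^d\tilde x^{t-d}=\Xi\bigl(y^t+\sqrt N\tilde s_te_t\bigr)+o(\sqrt N)=\tilde h^t+o(\sqrt N).
\]
Let $\omega_t=\limsup_N\|x^t-\tilde x^t\|/\sqrt N$, which is $0$ for $t\le0$. Then
\[
\limsup_N\|h^t-\tilde h^t\|/\sqrt N\le K'\max_{a<t}\omega_a ,
\]
where $K'$ depends only on $\alpha$. For any $\tau>0$, the signs of $h_i^t$ and $\tilde h_i^t$ can differ only if $|\tilde h_i^t|\le\tau$ or $|h_i^t-\tilde h_i^t|\ge\tau$. Consequently,
\[
\omega_t\le\eta+2\Bigl[\Prob(|\zeta_t|\le\tau)+\bigl(K'\max_{a<t}\omega_a/\tau\bigr)^2\Bigr]^{1/2}.
\]
Let $\eta\to0$ and then $\tau\to0$. By induction on $t\le T$, $\omega_t$ is almost surely bounded by a deterministic number that tends to $0$ with $\eta$. Together with eqn (\ref{eq:out}) and $\tilde m_t\to m_t$, this proves Proposition \ref{prop}. \qed

\section*{References}

\begin{description}

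\item Aguilera, M., \& De Martino, D. (2026). Storing infinite dynamical attractors in nonreciprocal associative neural networks. arXiv:2609.07341.

\item Amari, S. (1988). Statistical neurodynamics of various versions of correlation associative memory. {\em Proceedings of IEEE International Conference on Neural Networks, 1}, 633--640.

\item Bayati, M., Lelarge, M., \& Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. {\em Annals of Applied Probability, 25}, 753--822.

\item Derrida, B., Gardner, E., \& Zippelius, A. (1987). An exactly solvable asymmetric neural network model. {\em Europhysics Letters, 4}, 167--173.

\item D\"uring, A., Coolen, A.C.C., \& Sherrington, D. (1998). Phase diagram and storage capacity of sequence processing neural networks. {\em Journal of Physics A, 31}, 8607--8621.

\item Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol.~II (2nd ed.). Wiley.

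\item Halberstam, H., \& Richert, H.-E. (1974). {\em Sieve Methods}. Academic Press.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association, 58}, 13--30.

\item Kawamura, M., \& Okada, M. (2002). Transient dynamics for sequence processing neural networks. {\em Journal of Physics A, 35}, 253--266.

\item Lovig, M., Wang, T., \& Fan, Z. (2025). On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.

\item Miyoshi, S., \& Okada, M. (2004). Storage capacity diverges with synaptic efficiency in an associative memory model with synaptic delay and pruning. {\em IEEE Transactions on Neural Networks, 15}, 1215--1227. arXiv:cond-mat/0305517.

\item Miyoshi, S., Yanai, H.-F., \& Okada, M. (2004). Associative memory by recurrent neural networks with delay elements. {\em Neural Networks, 17}, 55--63. arXiv:cond-mat/0209258.

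\item Stelzer, F., R\"ohm, A., L\"udge, K., \& Yanchuk, S. (2020). Performance boost of time-delay reservoir computing by non-resonant clock cycle. {\em Neural Networks, 124}, 158--169.

\item Tao, T., \& Vu, V. (2006). {\em Additive Combinatorics}. Cambridge University Press.

\item Tavakoli, S.K., \& Longtin, A. (2024). Boosting reservoir computer performance with multiple delays. {\em Physical Review E, 109}, 054203.

\item Yanai, H.-F., \& Kim, E.S. (1993). Dynamics of neural nets with delay-synapses. {\em Technical Report of IEICE}, NC92-116, 167--174. In Japanese.

\end{description}

\end{document}
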